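# BEYOND THE CONDITION NUMBER: AN ENTRYWISE BACKWARD ERROR THEOREM FOR MUON'S NEWTON–SCHULZ ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which matrix does Muon orthogonalize when its Newton–Schulz routine runs in floating point? Normwise analyses place that matrix in a ball around the input, which says nothing about singular directions below the rounding level. We locate it entry by entry, for inputs of any rank and conditioning. The result covers Muon's quintic and the classical cubic. It assumes no underflow or overflow, and a unit roundoff that is inverse-polynomially small in the dimensions and the number of rounds. The rounding errors of all rounds then amount to one perturbation of the input and a controlled error in the output. The perturbation is bounded by the input entries and by an envelope built from ridge leverage scores. In particular, it is small relative to every row and every column at once, without pivoting. Conversely, once the rounds resolve the whole spectrum, our error model realizes every single-entry perturbation at the scale of the input's envelope. For inputs $D_1ZD_2$ with sorted diagonal scalings and well-conditioned leading blocks of $Z$, the precision needed for the polar factor depends on the scalings only through the logarithm of the round count. Every square fixed-polar fiber of size $n$ and condition number $\kappa$ contains a candidate for which $O(\log n+\log\log(n\kappa))$ bits give any fixed accuracy. For most candidates on the same fiber, fewer than $\log_2\kappa-O(\log n)$ bits do not determine the polar factor.

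## 1 INTRODUCTION

Muon replaces a momentum matrix by an approximation to its polar factor, computed by a few rounds of a matrix polynomial (Jordan et al., 2024). The purpose is to give weak singular directions as much weight as strong ones. Those are also the directions that rounding threatens. Each round multiplies a small singular value by a constant greater than one, and it appears to multiply earlier rounding errors by the same constant. Normwise error bounds therefore ask for about $\log_2\kappa$ bits to flatten a spectrum with condition number $\kappa$.

Anonymous (2026) study Muon on *fixed-polar fibers*: families of candidates that share their singular values and polar factor but differ in orientation. They prove that orientation can decide whether flattening lowers the loss. Separately, they split the computed update into an exact finite-round map, an input error, and an arithmetic error. The last two terms are measured, but they enter the theory as unknowns.

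This paper asks: *what information about a candidate determines whether its weak directions survive the computation?* The fiber shows that singular values cannot be the answer. Two of its members can have exponentially different precision requirements. The relevant information is how the singular subspaces above each threshold meet the coordinate axes, where rounding takes place.

The main obstacle is that the iteration cannot be run backward stably. It forgets the values of large singular values, so a late rounding error cannot be pulled back through an inverse map. We instead write each round as a linear-fractional transformation whose coefficient is frozen at the computed iterate. An additive error moves through such a transformation exactly, at the price of two factors close to the identity. This places every error at the input without neglecting higher-order terms, which matters when singular values lie far below the square of the unit roundoff.

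There are three contributions, all under the polynomial and rounding assumptions of Section 3.1:

- **A precision gap on one fiber.** For square matrices with a fixed spectrum and polar factor, orientation changes the dependence of the required number of bits on $\kappa$ from doubly logarithmic to logarithmic (Section 3).
- **An entrywise backward error theorem for every input.** This is the main result. One entrywise perturbation accounts for the whole run, with no assumption on rank, conditioning, or scaling. A converse shows that the envelope in the bound is realized in our error model (Section 4).
- **Accuracy under row and column scales of any size.** If the core of $D_1ZD_2$ has well-conditioned leading blocks, the unmodified routine has error bounds free of $D_1$ and $D_2$. The cubic iterates also determine every singular value to high relative accuracy (Section 5).

## 2 RELATED WORK

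**Muon and its numerical map.** Condition-number-free convergence results for Muon use the exact polar factor (Ma et al., 2026), and inexact factors can change the dynamics (Gonon et al., 2026). Polar Express optimizes the polynomials and adjusts them for half precision (Amsel et al., 2026). We take the fiber, and the distinction between the exact and computed finite-round maps, from Anonymous (2026).

**Stability of polar iterations.** The closest earlier theorem is due to Nakatsukasa & Higham (2012). They prove normwise backward stability when each step is mixed backward–forward stable and does not greatly shrink any singular value relative to the largest. The lower bound in our Equation (1) is a version of their second condition. Shah (2024) gives a quantitative analysis of the Hermitian cubic iteration, requiring unit roundoff proportional to $1/\kappa$. We replace the normwise backward error by an entrywise one. To our knowledge, no such theorem was available for Newton–Schulz iterations.

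**High relative accuracy.** Jacobi's method is accurate on graded matrices (Demmel & Veselić, 1992). Demmel et al. (1999) treat two-sided scalings through completely pivoted elimination followed by Jacobi's method. Row-wise error bounds for Householder QR use pivoting and involve a growth factor (Cox & Higham, 1998). The routine studied here uses only matrix products and sums.

**Tools.** Section 5 combines our theorem with two known perturbation ideas. The polar factor is insensitive to multiplicative perturbations (Li, 1997), and sorted scalings preserve the size of triangular perturbations (Demmel et al., 1999). Ridge leverage scores come from randomized approximation (Alaoui & Mahoney, 2015). Our estimate for Gaussian leading blocks is a simple version of those in Sankar et al. (2006).

## 3 ORIENTATION, NOT THE SPECTRUM ALONE, SETS THE REQUIRED PRECISION

We first specify the computation and then compare candidates on one fiber.

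### 3.1 The routine and its rounding errors

Let $M\in\mathbb R^{m\times n}$ with $m\ge n$; transposition covers the other case. We write $\|X\|$ for the operator norm, $|X|$ for the entrywise absolute value, and $r_i(X)$ for the Euclidean norm of row $i$. Thus $r_j(X^\top)$ is a column norm. Matrix inequalities are entrywise. For an odd function $f$ and a thin singular value decomposition $X=U\Sigma V^\top$, put $f(X)=Uf(\Sigma)V^\top$. A polar factor of $X$ is a matrix $Q$ with $Q^\top Q=I$ and $X=Q(X^\top X)^{1/2}$.

Fix $0<\tau\le1/2$ and $1\le\rho\le1/\tau$. The routine applies $K\ge1$ polynomials $p_k(x)=a_kx+b_kx^3+b_k'x^5$. We assume throughout that their coefficients have magnitude at most $1/\tau$ and that

$$a_k\ge1+\tau,\qquad \min(x,\tau)\le p_k(x)\le\min(a_kx,\rho-\tau)\quad(0\le x\le\rho).\tag{1}$$

Muon's quintic $3.4445x-4.775x^3+2.0315x^5$ and the cubic $(3x-x^3)/2$ both qualify with $\rho=5/4$ and $\tau=1/25$. Positive constants $c,C$ depend only on $\tau$ and may change between occurrences.

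The routine begins by dividing its input by a positive scalar, usually a computed Frobenius norm. We absorb that scalar into $M$ and assume $\|M\|\le\rho-\tau$. Define

$$f_{l,k}=p_{k-1}\circ\dots\circ p_l,\quad f_k=f_{0,k},\quad \Lambda_k=a_0\cdots a_{k-1},\quad \Gamma=\max_{0\le l\le K}\ \sup_{0\le x\le\rho}|xf_{l,K}'(x)|,\tag{2}$$

where $f_{k,k}$ is the identity and $\Lambda_0=1$. The exact finite-round output is $f_K(M)$. The factor $\Lambda_K$ is the amplification of small singular values. The factor $\Gamma\ge\rho$ measures sensitivity to *relative* changes of a scalar. For the cubic, $\Gamma=5/4$ for every $K$.

A *run with error level $\nu$* is any sequence satisfying

$$|X_0-M|\le\nu|M|,\qquad X_{k+1}=p_k(X_k)+\delta_k,\qquad |\delta_k|_{ij}\le\nu\big(|X_k|_{ij}+r_i(X_k)\,r_j(X_k^\top)\big).\tag{3}$$

The last bound is required only when $\|X_k\|\le\rho$. Standard floating-point evaluation with unit roundoff $\mu$, without underflow or overflow, gives such a run with $\nu=Cm^{5/2}\mu$ whenever this number is at most one. Appendix A.1 verifies these statements. The number of significand bits is $\log_2(1/\mu)$.

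### 3.2 Two precision requirements on one fiber

Let $n\ge2$ and let $P$ be an $n\times n$ orthogonal matrix. Let $\Sigma$ have diagonal $\sigma_1\ge\dots\ge\sigma_n>0$, with $\|\Sigma\|_F=1$ and $\kappa=\sigma_1/\sigma_n$. As $V$ ranges over orthogonal matrices, the candidates $M_V=PV\Sigma V^\top$ all have spectrum $\Sigma$ and polar factor $P$.

**Theorem 1 (Precision gap on a fixed-polar fiber).**

*(i) Let $0<\zeta\le1/10$. There is $K=O(\log(n\kappa)+\log\log(1/\zeta))$ such that, if $\mu\le c\zeta/(n^5K^2)$, then $K$ floating-point cubic rounds on $M_I$ give $\|X_K-P\|_F\le\zeta$. With Muon's quintic instead, $X_K$ has singular values in $[c,5/4]$, and its polar factor is within Frobenius distance $\zeta$ of $P$.*

*(ii) For Haar-distributed $V$, the following holds with probability at least $9/10$. For every $\mu\in(0,1)$ there is a nonsingular $M'$ with $|M'-M_V|\le\mu|M_V|$ whose polar factor $P'$ satisfies*

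$$\|P'-P\|_F^2\ge4\,\#\{l:\sigma_l\le c\mu\sigma_1/n^7\}.$$

In part (ii), a method that knows its input only to entrywise relative accuracy $\mu$ cannot distinguish $M_V$ from $M'$. It needs $\log_2\kappa-7\log_2n-O(1)$ bits to guarantee error below one. In part (i), the rounding errors may exceed $\sigma_n$ by many orders of magnitude, yet its direction is recovered. Appendix C.1 gives the proof. Part (i) is a simple case of the general theory that follows.

## 4 THE ERRORS OF ALL ROUNDS ACT AS ONE INPUT PERTURBATION

For a matrix $M=U\Sigma V^\top$ and a threshold $t>0$, define

$$\lambda_i(M,t)=\max_{z\ne0}\frac{|(Mz)_i|}{(\|Mz\|^2+t^2\|z\|^2)^{1/2}}=\Big(\sum_lU_{il}^2\frac{\sigma_l^2}{\sigma_l^2+t^2}\Big)^{1/2}.\tag{4}$$

The equality is Cauchy–Schwarz. The square of $\lambda_i$ is a ridge leverage score: it measures how much row $i$ participates in singular directions above $t$. The *leverage envelope* of $M$ is the matrix

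$$\mathcal E_{ij}(M)=\sup_{t>0}\ t\,\lambda_i(M,t)\,\lambda_j(M^\top,t).\tag{5}$$

It is large only when row $i$ and column $j$ both participate in strong directions. Since $\lambda_i(M,t)\le\min(1,r_i(M)/t)$, we always have $\mathcal E_{ij}(M)\le\min(r_i(M),r_j(M^\top))$.

**Theorem 2 (Entrywise backward error).** *There is a constant $C_1$ with the following property. Consider any run (3) with $\epsilon:=C_1K^2n\nu\le1$. There is one matrix $\widetilde M$, with $\|\widetilde M\|\le\rho$, for which (a)–(c) all hold.*

*(a) The input perturbation satisfies*

$$|\widetilde M-M|\le\epsilon\big(|M|+\mathcal E(\widetilde M)\big).\tag{6}$$

*Moreover, suppose $\mathcal B\ge0$ satisfies $|M|+\mathcal E(M')\le\mathcal B$ whenever $|M'-M|\le\epsilon\mathcal B$. Then $|\widetilde M-M|\le\epsilon\mathcal B$.*

*(b) The computed output satisfies*

$$\|X_K-f_K(\widetilde M)\|_F\le\Gamma\epsilon\sqrt n.\tag{7}$$

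*(c) For every polar factor $Q$ of $X_K$ and every singular triple $(\sigma,u,v)$ of $\widetilde M$ with $\sigma>0$,*

$$\|Qv-u\|\le\frac{\epsilon}{\min(1,\Lambda_K\sigma)}.\tag{8}$$

*If $\Lambda_K\sigma_n(\widetilde M)\ge1$, then also $\sigma_n(X_K)\ge c$.*

Neither $\kappa$ nor the amplification $\Lambda_K$ enters $\epsilon$. Part (c) is also free of $\Gamma$. This matters for Muon's quintic, which has a repelling fixed point near $0.868$, so that $\Gamma$ grows exponentially with $K$. Rounding may then move the output's singular values substantially, but its polar factor stays accurate on the resolved directions of $\widetilde M$.

The proof constructs $\widetilde M$ by an exact recursion, bounds the rows and columns of each iterate by leverage scores, and follows each singular pair through the run (Appendix A).

**Corollary 3 (Row-wise and column-wise stability).** *In Theorem 2, assume $\epsilon\sqrt m\le1/3$. Then*

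$$|\widetilde M-M|_{ij}\le3\epsilon\min\big(r_i(M),r_j(M^\top)\big).\tag{9}$$

*Furthermore, each column of $M$ has inner product at least $-4\Gamma\epsilon\sqrt m$ times its own norm with the corresponding column of $X_K$. The same holds for rows.*

For a layer gradient, every neuron and every input feature is thus perturbed in proportion to its own gradient, however small that is. The next result shows that the envelope comes from the computation and not from the proof.

**Proposition 4 (The envelope is realized).** *Assume $\epsilon\le1$ and $\Lambda_{K-1}\sigma_n(M)\ge1$. For every $(i,j)$ and every $|\omega|\le c\nu(|M_{ij}|+\mathcal E_{ij}(M))$, some run with error level $\nu$ satisfies Theorem 2(b) and (c) with $\widetilde M=M+\omega e_ie_j^\top$.*

This converse concerns the model (3), not a particular processor. Appendix C.3 shows that the envelope cannot be dropped even if the only error is an entrywise relative perturbation of one stored iterate.

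## 5 FROM THE BACKWARD ERROR TO THE COMPUTED UPDATE

A layer gradient is a sum of outer products of backpropagated errors and inputs. Fixed per-channel scales on these vectors give the gradient, and hence the momentum, the form $D_1ZD_2$. Equation (9) is too coarse for such matrices, because an entry can be much smaller than both its row and its column. The full envelope resolves these entries.

### 5.1 Row and column scales of any size

Let $M=D_1ZD_2$ with positive diagonal $D_1,D_2$. Number the rows and columns so that both diagonals are nonincreasing. The routine needs neither this ordering nor the factorization. Assume the leading $l\times l$ blocks $Z_{[l]}$ are nonsingular, and put

$$\chi=\|Z\|\max_{1\le l\le n}\|Z_{[l]}^{-1}\|.\tag{10}$$

**Theorem 5 (Forward accuracy under two-sided scaling).** *There is a constant $C_2$ such that, if $\zeta:=C_2m^3K^2\chi^4\nu\le1$, every run with error level $\nu$ satisfies*

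$$\|X_K-f_K(M)\|_F\le\Gamma\zeta.$$

*If also $\Lambda_K\sigma_n(M)\ge2$, then $\sigma_n(X_K)\ge c$, and the polar factors $Q$ of $X_K$ and $P$ of $M$ satisfy $\|Q-P\|_F\le\zeta$.*

If $Z$ is symmetric positive definite and $D_1=D_2$, eigenvalue interlacing shows that $\chi$ is the condition number of $Z$. Random cores also have moderate $\chi$.

**Corollary 6 (Noisy cores).** *Fix $D_1,D_2$ and $Z_0$ with $\|Z_0\|\le1$. Let $Z=Z_0+\varsigma\Xi$, where $0<\varsigma\le1$ and $\Xi$ has independent standard Gaussian entries. For $\gamma\in(0,1)$, we have $\chi\le5m^4/(\varsigma\gamma^2)$ with probability at least $1-\gamma$. On this event, for any $\zeta\le1/2$, $O(\log(mK/(\varsigma\gamma\zeta)))$ significand bits give the conclusions of Theorem 5 for the normalized matrix $D_1ZD_2$.*

### 5.2 Singular values and loss responses

Theorem 5 applies at every intermediate round. Each singular value can therefore be read at the round where it becomes of order one, when absolute accuracy is also relative accuracy.

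**Corollary 7 (All singular values to high relative accuracy).** *In Theorem 5, use the cubic, and assume $\|M\|\le1$, $\zeta\le1/100$, and $\Lambda_K\sigma_n(M)\ge1$. Let $y_{lk}$ approximate $\sigma_l(X_k)$ with absolute error at most $\zeta$. For each $l$ there is a first $k\le K$ with $y_{lk}\ge1/4$, and*

$$\Big|\log\frac{f_k^{-1}(y_{lk})}{\sigma_l(M)}\Big|\le30\zeta.$$

*For $k\ge1$, the inverse is taken on $[0,1]$.*

Any normwise-stable singular value routine can supply the numbers $y_{lk}$.

Theorem 5 also bounds the two unknown terms in the paired response of Anonymous (2026). Suppose the loss is $\ell$-Lipschitz in the Frobenius norm, the step size is $\eta$, and both candidates satisfy the theorem. For raw outputs, input and arithmetic errors together change the response by at most $2\ell\eta\Gamma\zeta$. The reference here is the exact finite-round map with the same normalizing scalars.

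## 6 CONCLUSION

Under (1) and (3), Newton–Schulz iteration acts on an entrywise perturbation of its input, and leverage scores control that perturbation. This identifies how orientation enters numerical fidelity. Ill-conditioning caused by row and column scales around a core with moderate $\chi$ costs rounds but very few bits. The same spectrum in a random orientation costs both.

The results have limits. The polynomial factors are not optimized, and the hypothesis $\epsilon\le1$ fails for BF16 at Transformer widths, so we do not predict the measurements of Anonymous (2026). The number of rounds still grows with $\log\kappa$, and the exponent range must hold all intermediate values. We make no claim about $\chi$ in trained networks or about training trajectories.

## REFERENCES

A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

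N. Amsel, D. Persson, C. Musco, and R. M. Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. *ICLR*, 2026.

Anonymous. Beyond singular values: Geometry and numerical fidelity in Muon. Submitted to ICLR 2027, 2026.

A. J. Cox and N. J. Higham. Stability of Householder QR factorization for weighted least squares problems. In *Numerical Analysis 1997*, 1998.

J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, and Z. Drmač. Computing the singular value decomposition with high relative accuracy. *Linear Algebra Appl.*, 299:21–80, 1999.

J. Demmel and K. Veselić. Jacobi's method is more accurate than QR. *SIAM J. Matrix Anal. Appl.*, 13:1204–1245, 1992.

A. Gonon, A.-A. Muşat, and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

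K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Technical blog, 2024.

R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 37:67–75, 1997.

J. Ma, Y. Huang, Y. Chi, and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.

Y. Nakatsukasa and N. J. Higham. Backward stability of iterations for computing the polar decomposition. *SIAM J. Matrix Anal. Appl.*, 33:460–479, 2012.

V. Noferini. A formula for the Fréchet derivative of a generalized matrix function. *SIAM J. Matrix Anal. Appl.*, 38:434–457, 2017.

A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 28:446–476, 2006.

R. Shah. Fast Hermitian diagonalization with nearly optimal precision. arXiv:2408.09880, 2024.

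## A PROOF OF THE BACKWARD ERROR THEOREM

Below, $O(x)$ denotes a vector or matrix of norm at most $Cx$. Set $\xi=2\rho^2n\nu$. By choosing $C_1$ large, we may assume that $K\xi$ is smaller than any constant required in the proof.

### A.1 Scalar and floating-point preliminaries

On $[0,5/4]$, the quintic has a local maximum below $1.203$ near $0.555$ and a local minimum above $0.68$ near $1.050$. Its endpoint value is below $1.18$, and it exceeds $2x$ before the local maximum. Also $-4.775+2.0315x^2<0$ on this interval. These facts give (1). The cubic lies between $x$ and $1$ on $[0,1]$, and in $[0.89,1]$ on $[1,5/4]$, so it also satisfies (1).

Iterates of the cubic are increasing and concave on $[0,1]$ and vanish at zero. Hence $0\le xf_{l,K}'(x)\le1$ there. On $[1,5/4]$ and for $l<K$, the chain rule gives $|xf_{l,K}'(x)|\le1.25\cdot0.85/0.89<5/4$. Thus $\Gamma=5/4$.

A floating-point round forms $XX^\top$ or $X^\top X$ and evaluates the polynomial by powers or by Horner's rule. Each monomial passes through $O(m)$ roundings. The standard product bounds (Higham, 2002, Chapter 3) give

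$$|\delta|\le Cm\mu\big(|X|+|X||X|^\top|X|+|X||X|^\top|X||X|^\top|X|\big).$$

The $(i,j)$ entries of the last two terms sum to at most $r_i(X)r_j(X^\top)(\|X\|_F+\|X\|_F^3)$. Since $\|X\|_F\le\rho\sqrt n$, this proves (3) with $\nu=Cm^{5/2}\mu$.

For any run, $\|X_k\|\le\rho$ implies

$$\|\delta_k\|_F\le\xi,\qquad r_i(\delta_k)\le\xi r_i(X_k),\qquad r_j(\delta_k^\top)\le\xi r_j(X_k^\top).\tag{11}$$

Also $\|X_0-M\|_F\le\xi\le\tau$. By (1) and induction, $\|X_k\|\le\rho$ for all $k$.

Define

$$g_k(x)=\frac1{p_k(x)}-\frac1{a_kx}=-\frac{b_kx+b_k'x^3}{a_k(a_k+b_kx^2+b_k'x^4)}.$$

By (1), $p_k(x)/x\ge\tau/\rho$. So $g_k$ is odd and $C$-Lipschitz on $[-\rho,\rho]$, and it is nonnegative on $[0,\rho]$. We have $\sum_{l<k}\Lambda_{l+1}/\Lambda_k\le1+1/\tau$. Iterating the definition of $g_k$ gives, for $0\le\sigma\le\rho$,

$$f_k(\sigma)=\frac{\Lambda_k\sigma}{1+\Lambda_k\sigma\,\phi_k},\qquad \phi_k:=\sum_{l<k}\frac{\Lambda_{l+1}}{\Lambda_k}\,g_l(f_l(\sigma))\in[0,C].\tag{12}$$

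In particular, $f_k(\sigma)\ge c\min(1,\Lambda_k\sigma)$.

### A.2 Moving the errors to the input

We now find a matrix version of (12) that holds exactly for the computed iterates. Start from $N_0=0\in\mathbb R^{n\times m}$, $L_0=I_m$, $R_0=I_n$, and $M_0=X_0$. Define

$$\begin{aligned}
N_k'&=N_k/a_k+g_k(X_k)^\top,& N_{k+1}&=(I+N_k'\delta_k)^{-1}N_k',\\
L_{k+1}&=(I+\delta_kN_k')L_k,& R_{k+1}&=R_k(I+N_k'\delta_k),\\
\Delta_k&=L_k^{-1}\delta_kR_{k+1}^{-1},& M_{k+1}&=M_k+\Delta_k/\Lambda_{k+1}.
\end{aligned}\tag{13}$$

The matrix in Theorem 2 is $\widetilde M=M_K$.

**Lemma 8 (Exact factorization).** *These matrices are well defined, with $\|N_k\|,\|N_k'\|\le C$ and $L_k^{\pm1},R_k^{\pm1}=I+O(K\xi)$. Moreover,*

$$N_k=\sum_{l<k}\frac{\Lambda_{l+1}}{\Lambda_k}\,g_l(X_l)^\top+O(\xi).\tag{14}$$

*With $B_k=\Lambda_kL_kM_kR_k$,*

$$X_k=B_k(I-N_kX_k)=(I-X_kN_k)B_k.\tag{15}$$

*Proof.* Let $C_g$ bound all $|g_k|$, and put $C_N=(C_g+1)(1+\tau)/\tau$. If $\|N_k\|\le C_N$, then $\|N_k'\|\le C_N-1$. The inverse in (13) exists, and $\|N_{k+1}-N_k'\|\le2C_N^2\xi\le1$. This closes the induction. Unrolling $N_{k+1}=N_k/a_k+g_k(X_k)^\top+O(\xi)$ gives (14). The matrices $L_k,R_k$ are products of at most $K$ factors $I+O(\xi)$.

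The first equality in (15) holds at $k=0$. Assume it at $k$, drop this index, and mark index $k+1$ by a plus sign. Put $Y=p(X)$ and $G=g(X)^\top$. The scalar identity $p(x)=ax(1-g(x)p(x))$ gives $Y=aX(I-GY)$. Therefore

$$Y=aB(I-NX)(I-GY)=aB(I-GY-NY/a)=aB(I-N'Y).$$

Substituting $Y=X_+-\delta$ yields

$$X_+-\delta=aB(I+N'\delta)(I-N_+X_+).$$

Since $\delta=\delta(I-N_+X_+)+\delta N_+X_+$, this becomes

$$(I-\delta N_+)X_+=\big[aB(I+N'\delta)+\delta\big](I-N_+X_+).$$

Now $(I+\delta N')(I-\delta N_+)=I$, and (13) gives $(I+\delta N')[aB(I+N'\delta)+\delta]=B_+$. Multiplying by $I+\delta N'$ proves the first equality at $k+1$.

That equality implies $(I+NB)(I-NX)=I$. Hence $X=B(I+NB)^{-1}$ and $X(I+NB)=B$, which is the second equality. □

Since $\|\Delta_k\|\le C\xi$, a geometric sum gives

$$\|\Lambda_l(M_k-M_l)\|\le C\xi\qquad(l\le k).\tag{16}$$

In particular, $\|\widetilde M\|\le\rho-\tau+C\xi\le\rho$.

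### A.3 The size of each entry: proof of part (a)

Fix $i,j$, and write $\alpha_k=\max_{l\le k}r_i(X_l)$ and $\beta_k=\max_{l\le k}r_j(X_l^\top)$.

*The transported errors keep their shape.* From (13),

$$L_k-I=\sum_{l<k}\delta_lN_l'L_l,\qquad R_{k+1}-I=\sum_{l\le k}R_lN_l'\delta_l.$$

Use (11), together with $L^{-1}-I=-(L-I)L^{-1}$ and $R^{-1}-I=-R^{-1}(R-I)$. This gives

$$r_i(L_k^{-1}-I)\le CK\xi\alpha_k,\qquad r_j\big((R_{k+1}^{-1}-I)^\top\big)\le CK\xi\beta_k.\tag{17}$$

Expand $\Delta_k=(I+(L_k^{-1}-I))\,\delta_k\,(I+(R_{k+1}^{-1}-I))$ into four terms. An entry of a product is at most the row norm of its first factor, times the column norm of its last factor, times the operator norm of any middle factor. Thus

$$r_i(\Delta_k)\le C\xi\alpha_k,\qquad r_j(\Delta_k^\top)\le C\xi\beta_k,\qquad |\Delta_k|_{ij}\le C\xi\big(|X_k|_{ij}+\alpha_k\beta_k\big).\tag{18}$$

*Leverage scores bound the rows and columns of the iterates.* Because $0\le p_k(x)\le a_kx$ on $[0,\rho]$, we have $r_i(p_k(X_k))\le a_kr_i(X_k)$. So $\alpha_{k+1}\le a_k(1+\xi)\alpha_k$, and $\alpha_h/\Lambda_h\le2\alpha_l/\Lambda_l$ for $l\le h$. Summing (18) gives

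$$r_i\big(\Lambda_l(M_k-M_l)\big)\le CK\xi\alpha_l\qquad(l\le k).\tag{19}$$

Fix $l\le k$ and set $J=R_l(I-N_lX_l)$, so that $\|J\|\le C$. By (15), $L_l^{-1}X_l=\Lambda_lM_lJ$. Hence

$$X_l=\Lambda_lM_kJ+H,\qquad H=(I-L_l^{-1})X_l-\Lambda_l(M_k-M_l)J.$$

Equations (16), (17), and (19) give $\|H\|\le CK\xi$ and $r_i(H)\le CK\xi\alpha_l$. For a unit vector $y$, the vector $z=\Lambda_lJy$ satisfies $\|M_kz\|\le C$ and $\|z\|/\Lambda_l\le C$. The variational formula (4) then yields

$$r_i(X_l)\le C\lambda_i(M_k,1/\Lambda_l)+CK\xi\alpha_l.$$

The right side is nondecreasing in $l$, so it also bounds $\alpha_l$. Absorbing its last term gives $\alpha_l\le C\lambda_i(M_k,1/\Lambda_l)$.

The same argument for columns starts from $X_lR_l^{-1}=\Lambda_l(I-X_lN_l)L_lM_l$. It gives $\beta_l\le C\lambda_j(M_k^\top,1/\Lambda_l)$. Therefore

$$\alpha_l\beta_l/\Lambda_l\le C\,\mathcal E_{ij}(M_k)\qquad(l\le k).\tag{20}$$

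*Summing the errors.* The identity $p_l(X)-a_lX=X(b_lX^\top+b_l'X^\top XX^\top)X$ implies

$$|X_{l+1}|_{ij}\le(a_l+\xi)|X_l|_{ij}+C\alpha_l\beta_l.$$

With (20), we obtain $|X_l|/\Lambda_l\le C|M|+CK\mathcal E(M_k)$ for $l\le k$. Inserting this in (18) gives

$$|X_0-M|+\sum_{l\le\min(k,K-1)}\frac{|\Delta_l|}{\Lambda_{l+1}}\le CK^2\xi\big(|M|+\mathcal E(M_k)\big)\le\epsilon\big(|M|+\mathcal E(M_k)\big).\tag{21}$$

At $k=K$, this proves (6).

For the second assertion, taking $M'=M$ shows $|M|\le\mathcal B$, so $|M_0-M|\le\epsilon\mathcal B$. If $k<K$ and $|M_k-M|\le\epsilon\mathcal B$, the right side of (21) is at most $\epsilon\mathcal B$. Its left side bounds $|M_{k+1}-M|$, and induction finishes the proof. □

### A.4 Following one singular pair: proof of parts (b) and (c)

Let $\mathcal X_k=\begin{pmatrix}0&X_k\\X_k^\top&0\end{pmatrix}$. For odd $f$, the matrix $f(\mathcal X_k)$ has the same form with $f(X_k)$ in place of $X_k$. If $A,A'$ are symmetric with spectra in $[-\rho,\rho]$, and $x\in[-\rho,\rho]$, then

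$$\|h(A)-h(A')\|_F\le\operatorname{Lip}(h)\|A-A'\|_F,\qquad \|(h(A)-h(x))w\|\le\operatorname{Lip}(h)\|(A-x)w\|.\tag{22}$$

For the first bound, use an eigenbasis of $A$ on the left and one of $A'$ on the right, and compare entries. For the second, diagonalize $A$.

Fix a singular triple $(\sigma,u,v)$ of $\widetilde M$, allowing $\sigma=0$. Put

$$w=(u,v),\qquad s_k=\Lambda_k\sigma,\qquad x_k=f_k(\sigma),\qquad z_k=\|(\mathcal X_k-x_k)w\|.$$

By (16), $z_0\le C\xi$.

*While the singular value is small.* Suppose $k\ge1$ and $s_k\le1$. By (16),

$$B_kR_k^{-1}v=L_k\Lambda_kM_kv=s_ku+O(K\xi),\qquad B_k^\top L_k^{-\top}u=s_kv+O(K\xi).$$

Equation (15) says $X_k(I+N_kB_k)=B_k$ and $X_k^\top(I+N_k^\top B_k^\top)=B_k^\top$. Apply these to $R_k^{-1}v$ and $L_k^{-\top}u$, respectively:

$$X_k(v+s_kN_ku)=s_ku+O(K\xi),\qquad X_k^\top(u+s_kN_k^\top v)=s_kv+O(K\xi).\tag{23}$$

No bound on $\|B_k\|$ has been used. By (14) and (22), with $\phi_k$ from (12),

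$$N_ku=\phi_kv+O\big(\xi+\max_{l<k}z_l\big),\qquad N_k^\top v=\phi_ku+O\big(\xi+\max_{l<k}z_l\big).$$

Substitute in (23) and divide by $1+s_k\phi_k\ge1$. Since $x_k=s_k/(1+s_k\phi_k)$, there is a constant $C_3\ge1$ with

$$z_k\le C_3\big(K\xi+s_k\max_{l<k}z_l\big).$$

Let $k_*$ be the largest $k\le K$ with $s_k\le1/(2C_3)$, or zero if there is none. Induction gives

$$z_{k_*}\le CK\xi.\tag{24}$$

Put $\theta=\min(x_{k_*},\tau)$. If $k_*<K$, then $s_{k_*}\ge\tau/(2C_3)$, so $\theta\ge c$ by (12). In all cases, $\theta\ge c\min(1,\Lambda_K\sigma)$.

*The direction is retained afterward.* Assume $\sigma>0$, and let $h(x)=\min(\theta,\max(\theta-x,0))$. This function is $1$-Lipschitz and vanishes at $x_{k_*}$. It satisfies $0\le h\circ p_l\le h$ on $[-\rho,\rho]$. For $x\le0$ this holds because $h(x)=\theta$. For $x>0$ it follows from $p_l(x)\ge\min(x,\tau)$ and $\theta\le\tau$.

Equations (11) and (22) give $\|h(\mathcal X_{l+1})w\|\le\|h(\mathcal X_l)w\|+2\xi$. Starting from (24),

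$$\|h(\mathcal X_l)w\|\le CK\xi\qquad(k_*\le l\le K).\tag{25}$$

Since $h=\theta$ on nonpositive numbers, $w$ lies within $CK\xi/\theta$ of the positive spectral subspace of $\mathcal X_K$. Every $(u',v')$ in that subspace satisfies $Qv'=u'$. This proves (8).

For a unit vector $y$, (15) gives $\|X_Ky\|\ge\sigma_n(B_K)(1-C\|X_Ky\|)$. Also $\sigma_n(B_K)\ge\Lambda_K\sigma_n(\widetilde M)/2$. These inequalities prove the last assertion of (c).

*The value is retained up to the factor $\Gamma$.* We claim $z_K\le C\Gamma K^2\xi$. If $k_*=K$, which includes $\sigma=0$, this is (24). Otherwise $\theta\ge c$. Define

$$h_l(x)=f_{l,K}(\max(x,\theta))-x_K.$$

These functions are $C\Gamma$-Lipschitz, and $h_{k_*}(x_{k_*})=0$. They satisfy $|h_{l+1}\circ p_l-h_l|\le C\Gamma h$, as three cases show:

- For $x\ge\theta$, the left side vanishes because $p_l(x)\ge\theta$.
- For $0\le x\le\theta$, it is $C\Gamma$-Lipschitz and vanishes at $\theta$.
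- For $x<0$, all the functions involved equal their values at zero.

Hence (22) and (25) give

$$\|h_{l+1}(\mathcal X_{l+1})w\|\le\|h_l(\mathcal X_l)w\|+C\Gamma K\xi.$$

Summing from $k_*$ and using (24) yields $\|h_K(\mathcal X_K)w\|\le C\Gamma K^2\xi$. Finally, $|x-x_K-h_K(x)|=\max(\theta-x,0)\le Ch(x)$, so (25) proves the claim.

Thus $\|(X_K-f_K(\widetilde M))v\|\le\Gamma\epsilon$. Summing squares over an orthonormal basis of right singular vectors proves (7). □

## B PROOFS OF THE CONSEQUENCES

### B.1 Proof of Corollary 3

By (6) and the bound following (5),

$$r_i(\widetilde M)\le r_i(M)+\epsilon\sqrt m\,\big(r_i(M)+r_i(\widetilde M)\big).$$

So $r_i(\widetilde M)\le2r_i(M)$, and likewise for columns. Substituting in (6) proves (9).

The matrix $\widetilde M^\top f_K(\widetilde M)$ is positive semidefinite, so its diagonal is nonnegative. Replacing the first factor by $M^\top$ changes its $j$th diagonal entry by at most $3\rho\epsilon\sqrt m\,r_j(M^\top)$. Replacing the second factor by $X_K$ then changes it by at most $\Gamma\epsilon\sqrt n\,r_j(M^\top)$. Since $\rho\le\Gamma$, the column claim follows. For rows, use $f_K(\widetilde M)\widetilde M^\top$. □

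### B.2 Multiplicative perturbations

The next lemma combines Theorem 2 with a differential form of Li's (1997) observation.

**Lemma 9.** *In Theorem 2, let $M$ have full column rank and polar factor $P$. Put $M(s)=M+s(\widetilde M-M)$. Suppose that for $0\le s\le1$,*

$$\widetilde M-M=E_sM(s)+M(s)F_s,\qquad \|E_s\|_F+\|F_s\|_F\le\zeta_0\le1/2,$$

*with $E_s,F_s$ continuous. Then $\|X_K-f_K(M)\|_F\le C\Gamma(\zeta_0+\epsilon\sqrt n)$. If $\Lambda_K\sigma_n(M)\ge2$, then also $\sigma_n(X_K)\ge c$ and $\|Q-P\|_F\le C(\zeta_0+\epsilon\sqrt n)$.*

*Proof.* Solve $\dot A_1=E_sA_1$ and $\dot A_2=A_2F_s$ from the identity. Uniqueness for linear differential equations gives $M(s)=A_1MA_2$. Thus $\sigma_n(M(s))\ge e^{-\zeta_0}\sigma_n(M)\ge\sigma_n(M)/2$. Also $\|M(s)\|\le\rho$ by convexity.

Work in full singular bases of $M(s)$. Write $A=\dot M(s)$ and $y_i=f(\sigma_i)$, where $f$ is smooth on the positive axis. The derivative of $f(M(s))$ has entries (Noferini, 2017)

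$$\frac{y_i-y_j}{\sigma_i-\sigma_j}\,\frac{A_{ij}+A_{ji}}2+\frac{y_i+y_j}{\sigma_i+\sigma_j}\,\frac{A_{ij}-A_{ji}}2\quad(i\le n),\qquad \frac{y_j}{\sigma_j}A_{ij}\quad(i>n).\tag{26}$$

The first quotient means $f'(\sigma_i)$ when $\sigma_i=\sigma_j$. Here $A_{ij}=E_{ij}\sigma_j+\sigma_iF_{ij}$, with the second term absent for $i>n$.

For $f=f_K$, both quotients for $i\le n$ are at most $C\Gamma/\max(\sigma_i,\sigma_j)$ in magnitude. For the first quotient, use the mean value theorem when $\sigma_i/\sigma_j\in[1/2,2]$, and use $|f|\le\rho$ otherwise. So the derivative has Frobenius norm at most $C\Gamma\zeta_0$. For $f=\operatorname{sign}$, the bound is $C\zeta_0$. Integrate over $s$ and apply Theorem 2(b) and (c). □

### B.3 Proof of Theorem 5

Rescale so that $\|Z\|=1$. Let $d$ and $d'$ be the diagonals of $D_1$ and $D_2$. Call $Z'$ *nearby* if $\|Z'-Z\|\le1/(2\chi)$. Then $\|Z'\|\le2$ and $\|(Z'_{[l]})^{-1}\|\le2\chi$ for all $l$.

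*The envelope factors like the scales.* Let $M'=D_1Z'D_2$ with $Z'$ nearby, and fix $t>0$. Let $l$ be the number of indices $i\le n$ with $d_id_i'\ge t$. Choose

$$t_1\in[d_{l+1},d_l],\qquad t_2\in[d'_{l+1},d'_l],\qquad t_1t_2=t.$$

This is possible by continuity, with $d_0=d_0'=\infty$ and $d_{m+1}=d'_{n+1}=0$.

Suppose $\|M'z\|\le1$ and $t\|z\|\le1$. Split $y=D_2z$ into its first $l$ entries $y_1$ and the remainder $y_2$. Then $\|y_2\|\le t_2/t=1/t_1$. The first $l$ entries of $Z'y$ also have norm at most $1/t_1$. Inverting $Z'_{[l]}$ gives $\|y_1\|\le6\chi/t_1$; if $l=0$, this part is empty.

Hence $|(M'z)_i|\le2d_i\|y\|\le C\chi d_i/t_1$, and so $\lambda_i(M',t)\le C\chi d_i/t_1$. The transposed argument gives $\lambda_j(M'^\top,t)\le C\chi d_j'/t_2$. Therefore

$$|M|+\mathcal E(M')\le\mathcal B:=C\chi^2\,d\,d'^\top.$$

Any matrix with $|M'-M|\le\epsilon\mathcal B$ has a core satisfying $\|Z'-Z\|_F\le Cm\chi^2\epsilon$. This core is nearby when $C_2$ is large. Theorem 2(a) now gives

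$$\widetilde M=D_1(Z+\Theta)D_2,\qquad \|\Theta\|_F\le Cm\chi^2\epsilon.$$

*The perturbation is multiplicative.* Take $Z'=Z+s\Theta$. Let $W_l\in\mathbb R^{n\times m}$ contain $(Z'_{[l]})^{-1}$ in its upper-left corner and zeros elsewhere, with $W_0=0$. Define

$$\widehat E=\sum_{l=1}^n(I-Z'W_l)\,\Theta\,(W_l-W_{l-1}),\qquad \widehat F=\sum_{l=1}^n(W_l-W_{l-1})\,\Theta\,(I-W_{l-1}Z').$$

Put $\Theta_l=(I-Z'W_l)\Theta(I-W_lZ')$. The $l$th term of $\widehat EZ'+Z'\widehat F$ equals $\Theta_{l-1}-\Theta_l$. Since $W_nZ'=I$, the sum telescopes to $\Theta$. Also $\|\widehat E\|_F+\|\widehat F\|_F\le Cn\chi^2\|\Theta\|_F$.

The $l$th term of $\widehat E$ is supported on rows $>l$ and columns $\le l$. The $l$th term of $\widehat F$ is supported on rows $\le l$ and columns $\ge l$. So $\widehat E$ is lower triangular and $\widehat F$ is upper triangular. Because the scales are nonincreasing,

$$E_s=D_1\widehat ED_1^{-1},\qquad F_s=D_2^{-1}\widehat FD_2$$

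satisfy $|E_s|\le|\widehat E|$ and $|F_s|\le|\widehat F|$. Lemma 9 applies with $\zeta_0=Cm^2\chi^4\epsilon$. Substituting $\epsilon=C_1K^2n\nu$ and enlarging $C_2$ finishes the proof. □

### B.4 Proofs of Corollaries 6 and 7

*Proof of Corollary 6.* Each column norm of $Z_{[l]}^{-1}$ is the reciprocal of the distance from one row of $Z_{[l]}$ to the span of the others. Conditionally on those other rows, this distance is the absolute value of a Gaussian with variance $\varsigma^2$. It is at most $y$ with probability at most $y/\varsigma$.

A union bound over at most $n^2$ rows gives $\max_l\|Z_{[l]}^{-1}\|\le2n^{5/2}/(\varsigma\gamma)$, except with probability $\gamma/2$. Markov's inequality gives $\|Z\|\le1+m\sqrt{2/\gamma}$, except with probability $\gamma/2$. Multiplying proves the bound on $\chi$. Normalization only rescales $D_1$, and the bit count follows from $\nu=Cm^{5/2}\mu$. □

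*Proof of Corollary 7.* The function $f_k$ is increasing on $[0,1]$. Theorem 5, applied to each initial part of the run, and Weyl's inequality give $|y_{lk}-f_k(\sigma_l)|\le3\zeta$. For $k=0$, this follows directly from (3).

For the cubic, $g_k\le1/3$ on $[0,1]$, so $\phi_k\le1$ in (12). Hence $f_K(\sigma_l)\ge1/2$, and the required $k$ exists. If $k=0$, both $y_{l0}$ and $\sigma_l$ exceed $1/5$, and the claim follows. Otherwise, minimality of $k$ places both $y_{lk}$ and $f_k(\sigma_l)$ in $[1/5,1/2]$.

Whenever $\sigma\in(0,1]$ and $f_k(\sigma)\le1/2$, the values $x_h=f_h(\sigma)$ grow by a factor of at least $11/8$ per round up to $k$. Thus

$$\frac{\sigma f_k'(\sigma)}{f_k(\sigma)}=\prod_{h<k}\frac{1-x_h^2}{1-x_h^2/3}\ge1-\sum_{h<k}x_h^2\ge\frac12.$$

Inverting $f_k$ therefore at most doubles logarithmic errors. Since $|\log(y_{lk}/f_k(\sigma_l))|\le15\zeta$, the result follows. □

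## C THE FIBER AND THE LOWER BOUNDS

### C.1 Proof of Theorem 1

*(i)* Column $j$ of $M_I=P\Sigma$ has norm $\sigma_j$. Corollary 3 gives $\widetilde M=(P+\Theta)\Sigma$ with $\|\Theta\|_F\le3n\epsilon$. Lemma 9 applies with $E_s=\Theta(P+s\Theta)^{-1}$, $F_s=0$, and

$$\zeta_0=6n\epsilon\le Cn^{9/2}K^2\mu.$$

Since $\sigma_n\ge1/(\sqrt n\,\kappa)$, we have $\Lambda_k\sigma_n\ge2$ after $O(\log(n\kappa))$ rounds of either polynomial. This proves the statement for the quintic.

For the cubic, $f_k(\sigma_n)\ge1/2$ at that point. Afterward, $\frac32(1-p(x))\le(\frac32(1-x))^2$. A further $O(\log\log(n/\zeta))$ rounds give $\|f_K(M_I)-P\|_F\le\zeta/2$. Lemma 9 bounds the remaining error by $\zeta/2$.

*(ii)* We first show that, with probability at least $9/10$,

$$|M_V|\ge c_0\sigma_1n^{-7}|P|\tag{27}$$

for a constant $c_0>0$. Fix $(i,j)$ with $P_{ij}\ne0$. Put $x=P^\top e_i$, $y=e_j$, and $S=V\Sigma V^\top$, so that $(M_V)_{ij}=x^\top Sy$. Choose a plane containing $x,y$, with coordinates in which $x=(\cos\varphi,\sin\varphi)$ and $y=(\cos\varphi,-\sin\varphi)$. The compression of $S$ to this plane is

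$$\alpha I+\beta\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix},\qquad\beta\ge0.$$

By Haar invariance, $\vartheta$ may be taken uniform and independent of $(\alpha,\beta)$. Direct multiplication gives $(M_V)_{ij}=\alpha P_{ij}+\beta\cos\vartheta$.

For $\gamma\le1/2$, consider the event $|(M_V)_{ij}|\le\gamma\alpha|P_{ij}|$. It is empty if $\beta<\alpha|P_{ij}|/2$. Otherwise it confines $\cos\vartheta$ to an interval of length at most $4\gamma$. Its probability is therefore at most $C\sqrt\gamma$.

Next, $2\alpha/\sigma_1$ is at least the squared length of the projection of $Ve_1$ onto the plane. That squared length equals one for $n=2$ and has law $\mathrm{Beta}(1,(n-2)/2)$ otherwise. It is at most $\gamma'$ with probability at most $n\gamma'$. Taking $\gamma=c/n^4$ and $\gamma'=c/n^3$, a union bound proves (27).

Let $\omega_0=c_0\mu\sigma_1/n^7$. Choose $\omega\in(\omega_0/2,\omega_0]$ different from every $\sigma_l$, and set

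$$M'=M_V-\omega P=PV(\Sigma-\omega I)V^\top.$$

By (27), $|M'-M_V|\le\mu|M_V|$. The polar factor of $M'$ is $PV\operatorname{sign}(\Sigma-\omega I)V^\top$. Each $\sigma_l\le\omega_0/2$ thus contributes $4$ to $\|P'-P\|_F^2$. □

### C.2 Proof of Proposition 4

If $|M_{ij}|\ge\mathcal E_{ij}(M)$, place the perturbation in $X_0$ and make no other error. Assume otherwise. Put $t_k=1/\Lambda_k$ and $\psi(t)=t\lambda_i(M,t)\lambda_j(M^\top,t)$. Formula (4) gives three comparisons:

- $\psi(t)\le C\psi(t_0)$ for $t\ge t_0=1$, because $\|M\|\le\rho$.
- $\psi(t)\le a_k\psi(t_{k+1})$ for $t_{k+1}\le t\le t_k$, by monotonicity of the scores.
- $\psi(t)\le2\psi(t_{K-1})$ for $t\le t_{K-1}$, because $t_{K-1}\le\sigma_n(M)$.

By (12), $r_i(f_k(M))\ge c\lambda_i(M,t_k)$, and likewise for columns. Hence some $k<K$ satisfies

$$\Lambda_{k+1}\mathcal E_{ij}(M)\le C\,r_i(f_k(M))\,r_j(f_k(M)^\top).$$

Run the iteration exactly, except for one error $\delta_k=\vartheta e_ie_j^\top$. Recursion (13) gives

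$$\widetilde M=M+\frac{\vartheta}{\Lambda_{k+1}\big(1+\vartheta(N_k')_{ji}\big)}\,e_ie_j^\top.$$

Here $N_k'$ is bounded and does not depend on $\vartheta$. Choose $\vartheta=\Lambda_{k+1}\omega/(1-\Lambda_{k+1}\omega(N_k')_{ji})$. If the constant in the proposition is small enough, this error satisfies (3), and $\widetilde M=M+\omega e_ie_j^\top$. Appendix A.4 applies to this matrix. □

### C.3 Why the input entries alone are not enough

For $0<\omega\le1/2$, consider

$$M=\frac1{\sqrt5}\begin{pmatrix}1&1&1\\1&\omega&-\omega\\1&-\omega&\omega\end{pmatrix}.$$

Its eigenvalues are $2/\sqrt5$, $-1/\sqrt5$, and $2\omega/\sqrt5$. Under entrywise relative perturbations of small size $\nu$, the determinant remains $-4\cdot5^{-3/2}\omega(1+O(\nu))$, and the second singular value stays bounded below. Formula (26) with $f=\operatorname{sign}$ shows that the polar factor moves by $O(\nu)$, uniformly in $\omega$.

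After one exact cubic or quintic round $p$, the lower $2\times2$ block is

$$\frac{p(2/\sqrt5)-2p(1/\sqrt5)}6\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{p(2\omega/\sqrt5)}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The first coefficient is a nonzero constant for both polynomials. For small $\omega$, reversing the sign of the second term is an entrywise relative change of size $O(\omega)$. It reverses the smallest eigenvalue, and later exact rounds preserve that sign. The resulting polar factor is at distance $2$ from the true one.

Thus the polar factor of this input is well determined by its entries, yet an arbitrarily small relative storage error can change it as $\omega\to0$. The envelope detects the failure: evaluating (5) at $t=1$ shows that $\mathcal E(M)$ is of order one on the lower block, where $|M|$ is of order $\omega$.
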